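\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb K}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title[Approximability of constrained sensor placement]
{Approximability of constrained sensor placement with a bounded
structural observability index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well one can approximate the least number of dedicated
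sensors that gives a linear system structural observability index at
most $\ell$. The problem is known to be NP-hard for each fixed
$\ell\ge3$, and the greedy algorithm has ratio at most $1+\ln\ell$.

\noindent (i) For general directed systems and every sufficiently large
fixed $\ell$, we prove that approximation within
$\ln\ell-O(\ln\ln\ell)$ is NP-hard. The greedy ratio is therefore
asymptotically optimal.

\noindent (ii) For bidirectional systems, whose state matrices have a
symmetric pattern of independent entries, the logarithm disappears. We
give a randomized polynomial time $10$-approximation for every $\ell$,
every pattern of self-loops and every feasible set of admissible sensor
locations. The ratio is $4$ if each state has a self-loop and may carry
a sensor. Even in this last case, there is an absolute constant
$\varepsilon>0$ such that approximation within $1+\varepsilon$ is
NP-hard for every fixed $\ell\ge3$.
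\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In a large network, measuring every state is too expensive, while a
handful of sensors may need a long record of outputs before the state
can be reconstructed. The observability index is the length of the
record that is needed. When the interconnections are known but their
strengths are not, one works with the value that this index takes for
almost all parameters, the structural observability index. Dey,
Balachandran and Chatterjee \cite{DBC17} considered the following
trade-off.

\begin{quote}
\textit{Minimal Sensor Placement Problem:} Given the pattern of a
$d\times d$ state matrix, a set $F$ of states that may be measured, and
a bound $\ell$, measure as few states of $F$ as possible so that the
structural observability index is at most $\ell$.
\end{quote}

Their main theorem states that the problem is NP-complete for every
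fixed $\ell\ge3$, already for bidirectional systems in which each state
has a self-loop and may be measured. Their proof uses a description of
the index by spanning forests that has since been refuted. Han, Cheng
and Zhang \cite{HCZ26} recently proved NP-hardness for every fixed
$\ell\ge 3$ by another route, for systems that are acyclic apart from
self-loops. Both results concern exact solutions and leave open how
close to the optimum an efficient algorithm can come.

We show that the answer depends on whether the links are one-way or
two-way. Write $\OPT$ for the optimal number of sensors. For general
systems we prove the following.

\begin{itemize}[label=$\circ$,leftmargin=*]
\item For every sufficiently large fixed $\ell$, it is NP-hard to
approximate $\OPT$ within $\ln\ell-O(\ln\ln\ell)$, even if each state
has a self-loop and may be measured (Theorem~\ref{t:log}). This matches
the ratio $1+\ln\ell$ of the greedy algorithm up to lower order terms.
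\end{itemize}

Call a system bidirectional if each link is accompanied by the reverse
link, with an independent weight. For these systems we obtain upper and
lower bounds that do not depend on $\ell$.

\begin{itemize}[label=$\circ$,leftmargin=*]
\item For arbitrary self-loops and any feasible $F$, a randomized
algorithm uses at most $10\cdot\OPT$ sensors (Theorem~\ref{t:ten}). Its
running time is polynomial even when $\ell$ is part of the input.
\item If each state has a self-loop and may be measured, the bound
improves to $\OPT+3d/\ell\le4\cdot\OPT$ (Theorem~\ref{t:four}).
\item In the same subclass, approximation within $1+\varepsilon$ is
NP-hard for every fixed $\ell\ge3$, with one absolute constant
$\varepsilon>0$ (Theorem~\ref{t:apx}). This proves the hardness claim of
\cite{DBC17} for the class in which it was made, and strengthens it to a
uniform gap.
\end{itemize}

Earlier work is discussed in \S\ref{s:related}, and notation is fixed in
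\S\ref{s:prelim}. The hardness theorems are proved in \S\ref{s:hard} and
the algorithms are developed in \S\ref{s:alg}. Some open questions are
collected in \S\ref{s:end}.

\section{Related work}\label{s:related}

Pequito, Preciado, Barab\'asi and Pappas \cite{PPBP17} studied the
unconstrained problem and proposed a characterization of the index by
spanning cacti of bounded size. The hardness proof in \cite{DBC17} uses
the necessity of this condition. Zhang et al.\ showed that it is not
necessary, even with a self-loop at every state; see
\cite[Remark~6 and reference~12]{HCZ26}. The work closest to ours is
\cite{HCZ26}, which is written in the dual language of actuators. It
solves the cases $\ell\le2$ of the unconstrained problem, and proves
NP-hardness for fixed $\ell\ge3$ and for $\ell$ proportional to $d$. Its
hard instances are not bidirectional. Like \cite{HCZ26}, we argue
directly with the rank of the truncated observability matrix.

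Greedy maximization of such a rank is a standard method
\cite{Ols14,SCL16}, and its guarantee follows from Wolsey's theorem on
submodular covering \cite{Wol82}. We know of no earlier guarantee of
order $o(\log\ell)$ for general bidirectional systems, and of no earlier
inapproximability result for fixed $\ell$.

Several of our tools are borrowed. Theorem~\ref{t:log} follows the set
cover reductions of Lund and Yannakakis, Feige, and Moshkovitz
\cite{LY94,Fei98,Mos15}. The form of its bound is that of Trevisan's
theorem for sets of bounded size \cite{Tre01}. Theorem~\ref{t:four} uses
the balanced crown decomposition of Casel et al.\ \cite{CFINZ21}.
Lemmas~\ref{l:irr} and~\ref{l:zeros} are variants of classical facts on
generic determinants and on zeros of structured systems \cite{Mur00},
and we include their proofs. The main new steps are the completion
procedure of Lemma~\ref{l:complete} and the continuation of
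unobserved trajectories in Lemma~\ref{l:continue}.

\section{Preliminaries}\label{s:prelim}

Let $[d]=\{1,\dots,d\}$ and $V=[d]$, and let $e_v$ be the $v$th unit row
vector. We consider the system
\[
 x(t+1)=Ax(t),\qquad y(t)=I_Jx(t),\qquad t=0,1,\dots,
\]
where $I_J$ has rows $e_v$, $v\in J\subseteq V$. Each entry of $A$ is
either a fixed zero or a free parameter $a_{ij}$. The digraph $G(A)$ has
vertex set $V$ and an edge $j\to i$ for each free entry $a_{ij}$.

We call $A$ \emph{self-damped} if all diagonal entries are free. We call
it \emph{bidirectional} if entry $(i,j)$ is free exactly when entry
$(j,i)$ is, and then view $G(A)$ as an undirected graph. The principal
submatrix of $A$ on $D\subseteq V$ is denoted by $A_D$.

We regard the free entries as independent indeterminates, so that $A$ is
a matrix over $\K=\mathbb Q(a_{ij})$. For a matrix whose entries are
polynomials in the $a_{ij}$, the rank over $\K$ equals the rank at
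almost all real parameter values. It is at least the rank at any complex
parameter values, zeros included.

The polynomials in $\K[z]$ of degree less than $k$ form the space
$\cP_k$. The shift $\sigma$ acts on sequences by
$(\sigma\xi)(t)=\xi(t+1)$, and $f$ \emph{annihilates} $\xi$ if
$f(\sigma)\xi=0$. A sequence is zero if its first $c$ terms vanish and
it is annihilated by a nonzero polynomial of degree at most $c$.

\subsection{Structural observability index}

For $x\in\K^d$ write $x(t)=A^tx$, and let $x_v$ be the sequence of $v$th
coordinates. For $Y\subseteq V$ put
\begin{align*}
 \cW_k(Y)&=\operatorname{span}\{e_yA^t: y\in Y,\ 0\le t<k\},
 \qquad r_k(Y)=\dim\cW_k(Y),\\
 \cN_k(Y)&=\{x\in\K^d: x_y(t)=0\text{ for } y\in Y,\ 0\le t<k\}.
\end{align*}
Thus $\dim\cN_k(Y)=d-r_k(Y)$. The structural observability index of
$(A,I_J)$ is the least $k$ with $r_k(J)=d$. Fix $3\le\ell\le d$ and call
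$J$ \emph{feasible} if $r_\ell(J)=d$. Given a feasible set $F$, the
problem is
\begin{equation}\label{P}
 \text{minimize }|J|\quad\text{subject to}\quad J\subseteq F,\ \
 r_\ell(J)=d. \tag{$\mathrm P_1$}
\end{equation}
As in \cite{DBC17}, $(\mathrm P_1')$ is the case $F=V$. A feasible set
provides at least $d$ rows, and $I_J$ must be injective on $\ker A$.
Hence
\begin{equation}\label{e:lb}
 \OPT\ge d/\ell\qquad\text{and}\qquad \OPT\ge\kappa:=d-\rank A.
\end{equation}

We use only the valid half of the forest criterion.

\begin{lemma}\label{l:tree}
Let $A$ be self-damped, and let $T_y$, $y\in Y$, be disjoint vertex sets
such that $T_y$ is spanned by a tree directed towards $y$. Then
$r_k(Y)\ge\sum_{y\in Y}\min\{k,|T_y|\}$.
\end{lemma}

\begin{proof}
Set the off-diagonal entries outside the trees to zero. Each block is
structurally observable from its root by Lin's theorem \cite{Lin74},
since every vertex has a self-loop and a path to the root. An observable
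single-output system of order $s$ has $k$-step rank $\min\{k,s\}$.
\end{proof}

Let
\[
 q(Y)=r_{\ell+1}(Y)-r_\ell(Y).
\]
Right multiplication by $A$ maps $\cW_k/\cW_{k-1}$ onto
$\cW_{k+1}/\cW_k$, so the increments of $k\mapsto r_k(Y)$ do not
increase. Consequently
\begin{equation}\label{e:volume}
 r_k(Y)+(\ell+1-k)\,q(Y)\le d\qquad(1\le k\le\ell).
\end{equation}

\subsection{Submodularity and rank computations}

The function $r_\ell$ is monotone and submodular: the \emph{gain}
\[
 g(v\mid Y)=r_\ell(Y\cup\{v\})-r_\ell(Y)
\]
lies between $0$ and $\ell$, and does not increase as $Y$ grows. By
\cite{Wol82}, repeatedly adding a sensor of largest gain solves
\eqref{P} within the factor $\sum_{i\le\ell}1/i\le1+\ln\ell$.

The greedy algorithm, and the algorithms below, use polynomially many
arithmetic operations and zero tests in $\K$. Each element that arises
is stored as a pair of straight-line programs, for its numerator and
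denominator. Such programs can be tested for zero in randomized
polynomial time with exponentially small error \cite{Sch80,IM83}. This
is our only use of randomness. A \emph{randomized algorithm} will mean a
polynomial time algorithm that meets its guarantee with probability at
least $1-2^{-d}$.

\section{Hardness of the minimal sensor placement problem}\label{s:hard}

The results of this section concern the optimal value of
$(\mathrm P_1')$. They apply to \eqref{P} as well.

\subsection{Directed systems}

An instance of Label Cover consists of a biregular bipartite graph with
sides $L$ and $R$, alphabets $\Sigma$ for $L$ and $\Sigma'$ for $R$, and
a map $\pi_{ab}:\Sigma\to\Sigma'$ for every edge $ab$. A labelling
satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. The
PCP and parallel repetition theorems \cite{ALMSS98,Raz98} give the
following statement; see \cite[\S2]{Fei98}. There is a constant $c_0$
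such that, for each fixed $0<\delta\le1/2$, it is NP-hard to distinguish
satisfiable instances from those in which every labelling satisfies at
most a $\delta$ fraction of the edges. Here the degrees and alphabet
sizes are at most $\delta^{-c_0}$.

\begin{theorem}\label{t:log}
There is a constant $c$ such that, for every sufficiently large fixed
$\ell$, it is NP-hard to approximate $(\mathrm P_1')$ within
$\ln\ell-c\ln\ln\ell$. This holds for self-damped systems whose digraph,
without its self-loops, is acyclic and has no path of three edges.
\end{theorem}

\begin{proof}
Let $T\ge3$ be an integer, to be chosen below. Take a Label Cover
instance with $\delta=1/(2T^4)$, left degree $D'$ and right degree $D$.
By taking disjoint copies we may assume $|L|\ge\ell$. Number the edges
at each $b\in R$ from $1$ to $D$.

Call $Z\subseteq\Sigma'\times[D]$ \emph{sparse} if $|Z|\le TD$ and each
$\beta\in\Sigma'$ occurs in $n_\beta\le D/T$ of its pairs. A function
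$\omega:\Sigma'\to[D]$ \emph{avoids} $Z$ if
$(\beta,\omega(\beta))\notin Z$ for all $\beta$. A uniformly random
function avoids a given sparse set with probability
\[
 \prod_\beta\Bigl(1-\frac{n_\beta}{D}\Bigr)
 \ge\exp\Bigl(-\frac{T}{1-1/T}\Bigr)\ge e^{-T-2}.
\]
Put $N=\lceil e^{T+2}|\Sigma'|D\rceil$. There are at most
$2^{|\Sigma'|D}$ sparse sets, so a union bound gives functions
$\omega_1,\dots,\omega_N$ such that every sparse set is avoided by one
of them. They can be found by exhaustive search, as $T$ is a constant.

Put $M=2TD(2|\Sigma|+T+1)$. Then $D'NM\le e^TT^{c_1}$ for an absolute
constant $c_1$. Choose $T=\lfloor\ln\ell-(c_1+1)\ln\ln\ell\rfloor$. For
large $\ell$ this gives
\[
 2T|\Sigma|\le D'NM\le\ell-1.
\]
The digraph has a self-loop at each vertex, and three layers.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The \emph{element vertices} are the triples
$(b,s,m)\in R\times[N]\times[M]$.
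\item The \emph{set vertices} are the pairs $(a,\alpha)\in L\times\Sigma$.
There is an edge $(b,s,m)\to(a,\alpha)$ if $ab$ is the $j$th edge at $b$
and $\omega_s(\pi_{ab}(\alpha))=j$. Each set vertex receives at most
$D'NM\le\ell-1$ such edges.
\item There are $p=\lceil|L||\Sigma|/(\ell-1)\rceil$ \emph{collectors}.
Each set vertex sends an edge to one collector, and each collector
receives at most $\ell-1$ such edges.
\end{itemize}

Suppose a labelling satisfies every edge. Place sensors at the
collectors and at the pairs $(a,\alpha)$ in which $\alpha$ is the label
of $a$. If $b$ has label $\beta$, then $(b,s,m)$ has an edge to the
chosen set vertex of the $\omega_s(\beta)$th neighbour of $b$. The
digraph is therefore spanned by disjoint stars with at most $\ell$
vertices, each directed towards a sensor. By Lemma~\ref{l:tree},
\[
 \OPT\le|L|+p\le\Bigl(1+\frac1{2T}\Bigr)|L|+1\le\Bigl(1+\frac1T\Bigr)|L|.
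\]

Suppose instead that no labelling satisfies more than a $\delta$
fraction of the edges, and that some feasible $J$ has
$|J|\le(T-1)|L|$. Let $\Lambda(a)=\{\alpha:(a,\alpha)\in J\}$. For
$b\in R$ let $t_b$ be the sum of $|\Lambda(a)|$ over its neighbours, and
let
\[
 Z_b=\{(\pi_{ab}(\alpha),j): ab\text{ is the $j$th edge at }b,\
 \alpha\in\Lambda(a)\}.
\]
By biregularity the average of $t_b$ is at most $(T-1)D$. Hence at least
$|R|/T$ vertices $b$ have $|Z_b|\le t_b\le TD$.

If such a $Z_b$ is not sparse, label $b$ by some $\beta$ with
$n_\beta>D/T$. Label each $a$ with $\Lambda(a)\ne\emptyset$ by a
uniformly random member of $\Lambda(a)$. By the Cauchy--Schwarz
inequality, the expected number of satisfied edges at $b$ is at least
$n_\beta^2/t_b>D/T^3$. There are thus at most
$\delta T^3|R|=|R|/(2T)$ vertices $b$ of this kind, and at least
$|R|/(2T)$ of the sets $Z_b$ are sparse.

If $\omega_s$ avoids $Z_b$, none of the $M$ vertices $(b,s,m)$ has an
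edge to a set vertex in $J$. Let $U$ consist of the element vertices
outside $J$ that have no such edge. Since $|R|\ge|L|/D$,
\[
 |U|\ge\frac{M|R|}{2T}-(T-1)|L|\ge(2|\Sigma|+2)|L|.
\]
An initial state supported on $U$ is invisible to all sensors except
those at collectors. Feasibility forces
$|U|\le\ell p\le2|L||\Sigma|+\ell\le(2|\Sigma|+1)|L|$, a contradiction.

The ratio between the two cases is at least $(T-1)/(1+1/T)\ge T-2$,
which proves the theorem.
\end{proof}

\begin{remark}
The exact cover reduction of \cite{HCZ26} also uses auxiliary vertices
with forced placements. To keep a gap, these must be few. We share each
collector among up to $\ell-1$ set vertices, and there are only
$(\log\ell)^{O(1)}$ set vertices per vertex of $L$. This is why we start
from Label Cover instead of an arbitrary set cover instance.
\end{remark}

\subsection{Bidirectional systems}

Let $\Gamma$ be a simple undirected graph, with an integer
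$1\le s_w\le\ell-1$ for each vertex $w$. Attach $\ell-1-s_w$ new leaves
to $w$, and call the resulting star $S_w$. It has $\ell-s_w$ vertices.
Make all edges bidirectional and add all self-loops. We need one
necessary and one sufficient condition for feasibility in this system.

\begin{lemma}\label{l:nec}
Let $J$ be feasible and put $j_w=|J\cap S_w|$. Let $U\subseteq V(\Gamma)$
satisfy $j_u=0$ for all $u\in U$, and let $B$ be the set of vertices of
$\Gamma$ outside $U$ that have a neighbour in $U$. Then
\[
 \sum_{u\in U}(\ell-s_u)\le\sum_{b\in B}(s_b-1+j_b).
\]
\end{lemma}

\begin{proof}
Consider initial states supported on the stars of $U\cup B$. Impose the
$(\ell-1)|B|$ linear conditions $x_b(t)=0$ for $b\in B$ and
$t\le\ell-2$. Every edge leaving these stars starts in $B$, so all other
vertices remain zero up to time $\ell-1$.

One more condition makes the whole record of a sensor in $S_b$ vanish.
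It is $x_b(\ell-1)=0$ for a sensor at $b$, and $x_v(0)=0$ for a sensor
at a leaf $v$. As $J$ is feasible, the conditions leave only the zero
state. Hence
$\sum_{w\in U\cup B}(\ell-s_w)\le(\ell-1)|B|+\sum_{b\in B}j_b$.
\end{proof}

\begin{lemma}\label{l:suff}
Let $\Phi\subseteq V(\Gamma)$. Suppose there are pairwise disjoint sets
$B_u\subseteq V(\Gamma)\setminus\Phi$, $u\in\Phi$, such that $B_u$
consists of neighbours of $u$ and $\sum_{b\in B_u}s_b\ge\ell-1$. Then
$V(\Gamma)\setminus\Phi$ is feasible.
\end{lemma}

\begin{proof}
Give weight $1$ to the edges from leaves to their centres and to the
edges $u\to b$ with $b\in B_u$. Set all other off-diagonal entries to
zero. A star that is now isolated is handled by Lemma~\ref{l:tree}, so
consider the group formed by $S_u$ and the stars $S_b$, $b\in B_u$.

Let $f_b$ be the monic polynomial whose roots are the loop weights of
the leaves of $b$. Its degree is $\ell-1-s_b$. We claim that these
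weights can be chosen distinct within each star and such that
\begin{equation}\label{e:span}
 \sum_{b\in B_u}f_b\cP_{s_b}=\cP_{\ell-1}.
\end{equation}
Indeed, \eqref{e:span} is a full rank condition on the coefficients of
polynomials $f_b$ of degree at most $\ell-1-s_b$. It holds for suitable
monomials, since intervals of lengths $s_b$ can cover
$\{0,\dots,\ell-2\}$. It therefore holds generically, and it is
unaffected by scaling each $f_b$ to be monic. Give the leaves of $u$
distinct loop weights too.

Suppose all sensors of the group read zero for $t<\ell$. The equation at
$b$ shows that, for $t\le\ell-2$, the value $-x_u(t)$ is the sum of the
values at the leaves of $b$. Hence $f(\sigma)x_u(0)=0$ for all
$f\in f_b\cP_{s_b}$. By \eqref{e:span}, $x_u(t)=0$ for $t\le\ell-2$. The
equations at $u$ and at each $b$ now give Vandermonde systems for the
initial values of their leaves. Each star has at most $\ell-2$ leaves,
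so these values vanish.
\end{proof}

We use two known results. For a fixed connected graph with at least
three vertices, packing the maximum number of vertex-disjoint copies of
it is MAX SNP-hard in graphs of suitably bounded degree \cite{Kan94}.
Maximum independent set is APX-hard in cubic graphs \cite{AK00}. In
both cases it is NP-hard to approximate the optimal value within some
constant factor greater than one \cite{ALMSS98}.

\begin{theorem}\label{t:apx}
There is an absolute constant $\varepsilon>0$ such that, for every fixed
$\ell\ge3$, it is NP-hard to approximate $(\mathrm P_1')$ within
$1+\varepsilon$ on bidirectional self-damped systems.
\end{theorem}

\begin{proof}
We first obtain a gap that may depend on $\ell$. Let $\Gamma$ have $m$
vertices, take $s_w=1$ for all $w$, and let $\nu$ be the maximum number
of vertex-disjoint copies of $K_{1,\ell-1}$ in $\Gamma$. We claim that
\begin{equation}\label{e:pack}
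 \OPT=m-\nu.
\end{equation}
Lemma~\ref{l:suff} gives $\OPT\le m-\nu$. Conversely, let $J$ be
feasible, let $\Phi=\{w:j_w=0\}$, and put
$k=\sum_{w\notin\Phi}(j_w-1)=|J|-m+|\Phi|$. By Lemma~\ref{l:nec}, each
$U\subseteq\Phi$ has at least $(\ell-1)|U|-k$ neighbours outside $\Phi$.
Apply the deficiency form of Hall's theorem to $\ell-1$ copies of each
vertex of $\Phi$. All but at most $k$ copies can be matched to distinct
neighbours outside $\Phi$. Thus $\nu\ge|\Phi|-k=m-|J|$, proving
\eqref{e:pack}.

Now let $\Gamma$ have bounded degree, and delete the vertices that lie
in no copy of $K_{1,\ell-1}$. Every remaining vertex is within distance
two of any maximal packing, so $\nu\ge\gamma m$ for a constant
$\gamma>0$. A $(1+\varepsilon)$-approximation of $\OPT$ determines $\nu$
up to $\varepsilon m\le\varepsilon\nu/\gamma$. By \cite{Kan94}, this is
NP-hard for some $\varepsilon=\varepsilon_\ell>0$.

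It remains to find a common gap for all large $\ell$. Let $\ell\ge16$,
and take a cubic graph with $m$ vertices and independence number
$\alpha$. Obtain $\Gamma$ by subdividing each edge once, so that it has
$5m/2$ vertices. Put $s_w=1$ at the original vertices and
$s_w=s:=\lceil(\ell-1)/3\rceil$ at the new ones. Lemma~\ref{l:suff},
applied to a maximum independent set, gives $\OPT\le5m/2-\alpha$.

Let $J$ be optimal, so $|J|\le5m/2$. Let $\Phi_0$ and $\Phi_1$ be the
sets of original and new vertices, respectively, whose stars contain no
sensor. Lemma~\ref{l:nec} with $U=\Phi_1$ gives
$(\ell-s)|\Phi_1|\le|J|$, so $|\Phi_1|\le5m/\ell$. Suppose $\Phi_0$
spans $k$ edges of the cubic graph. The same lemma with $U=\Phi_0$ gives
\[
 (\ell-1)|\Phi_0|\le(s-1)(3|\Phi_0|-k)+|J|.
\]
Since $\ell/4\le s-1\le(\ell-1)/3$, we obtain $k\le10m/\ell$. Also
$\alpha\ge|\Phi_0|-k$ and $|J|\ge5m/2-|\Phi_0|-|\Phi_1|$. Therefore
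\[
 \frac{5m}2-\alpha-\frac{15m}{\ell}\le\OPT\le\frac{5m}2-\alpha.
\]

As $\alpha\ge m/4$, by \cite{AK00} there is an absolute $\eta>0$ such
that estimating $\alpha$ up to $\eta m$ is NP-hard. A
$(1+\varepsilon)$-approximation of $\OPT$ estimates $\alpha$ up to
$(5\varepsilon/2+15/\ell)m$. Thus $\varepsilon=\eta/5$ works for all
$\ell\ge\max\{16,30/\eta\}$. Take the minimum of $\eta/5$ and the
finitely many remaining $\varepsilon_\ell$.
\end{proof}

\begin{remark}
Take $\ell=3$, let $\Gamma$ be a path on three vertices, and let
$s_w=1$ throughout. The system has six states, and $\OPT=2$ by
\eqref{e:pack}. Its graph cannot be partitioned into two connected sets
of three vertices. Hence, even on this class, $(\mathrm P_1')$ differs
from the bounded component spanning forest problem used in
\cite{DBC17}.
\end{remark}

\section{Sensor placement in bidirectional systems}\label{s:alg}

Our algorithms work in two stages. The first places $O(\OPT)$ sensors,
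after which the unobserved part of each admissible state satisfies one
irreducible recurrence. The second exploits irreducibility: with few
exceptions, a further sensor contributes either the full degree of its
recurrence or nothing. Bidirectionality provides irreducibility through
the following lemma.

\begin{lemma}\label{l:irr}
If $A$ is bidirectional and $D\subseteq V$ induces a connected subgraph,
then $\det(zI-A_D)=z^a\chi_D(z)$, where $\chi_D(0)\ne0$ and $\chi_D$ is
either $1$ or irreducible over $\K$.
\end{lemma}

\begin{proof}
Otherwise the determinant is a product of two monic factors, neither of
which is a power of $z$. By Gauss's lemma both are polynomials in $z$
and the parameters. They are homogeneous, so each involves a parameter.
The determinant has degree at most one in the parameters of any one row
jointly. Hence the parameters of a row occur in at most one factor.

Let $i\ne j$ be adjacent in $D$. Setting all parameters but $a_{ij}$ and
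$a_{ji}$ to zero turns the determinant into
$z^{|D|-2}(z^2-a_{ij}a_{ji})$. The quadratic is irreducible, so one of
the two factors involves both $a_{ij}$ and $a_{ji}$. Rows $i$ and $j$
thus belong to the same factor. By connectedness one factor contains all
the parameters, a contradiction.
\end{proof}

\subsection{Completing a seed}

\begin{definition}
A set $Y\subseteq F$ is a \emph{seed} if for every $v\in F$ there is a
polynomial $\chi_v\in\cP_\ell$, either $1$ or irreducible over $\K$,
such that
\[
 \chi_v(\sigma)x_v(t)=0\qquad\text{for all }x\in\cN_\ell(Y)\text{ and }
 0\le t<\ell-\deg\chi_v.
\]
\end{definition}

Let $\cU_k(v\mid Y)=\{f\in\cP_k:e_vf(A)\in\cW_k(Y)\}$. Then
\begin{equation}\label{e:gain}
 r_k(Y\cup\{v\})-r_k(Y)=k-\dim\cU_k(v\mid Y).
\end{equation}
The seed condition says that
$\chi_v\cP_{\ell-\deg\chi_v}\subseteq\cU_\ell(v\mid Y)$. It passes to
supersets of $Y$, with the same polynomials.

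\begin{lemma}\label{l:dich}
Suppose $\cU=\cU_\ell(v\mid Y)$ has dimension $s\ge1$. Then
$q(Y\cup\{v\})\le q(Y)$. If equality holds, then $\cU=f\cP_s$ for some
polynomial $f$.
\end{lemma}

\begin{proof}
By \eqref{e:gain},
$q(Y\cup\{v\})-q(Y)=s+1-\dim\cU_{\ell+1}(v\mid Y)$. Moreover
$\cU_{\ell+1}(v\mid Y)\supseteq\cU+z\cU$. Let $\Delta$ be the set of
degrees of nonzero members of $\cU$, so $|\Delta|=s$. Every degree in
$\Delta\cup(\Delta+1)$ occurs in $\cU+z\cU$, which therefore has
dimension at least $s+1$. This proves the inequality.

In the case of equality, $\Delta$ is an interval and $\cU$ is a
hyperplane of $\cU+z\cU$. It must consist of exactly the members of
degree at most $\max\Delta$. If $f\in\cU$ has degree $\min\Delta$, we
obtain successively $zf,\dots,z^{s-1}f\in\cU$.
\end{proof}

The next algorithm does not need to know the polynomials $\chi_v$.

\begin{algo}[Completion]\label{a:complete}
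The input is a seed $Y$. Start with $J=Y$.
\begin{enumerate}[leftmargin=*]
\item While some $v\in F$ has $q(J\cup\{v\})<q(J)$, add it to $J$.
\item List the vertices of $F$ with positive gain as $v_1,\dots,v_m$, so
that the numbers $c_i=g(v_i\mid J)$ are non-increasing.
\item For $i=1,\dots,m$, add $v_i$ to $J$ if its gain over the current
$J$ is positive. Return $J$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{l:complete}
Algorithm~\ref{a:complete} returns a feasible set with
$|J|\le|Y|+q(Y)+\OPT$.
\end{lemma}

\begin{proof}
At the end $\cW_\ell(J)=\cW_\ell(F)$, so $J$ is feasible. By
Lemma~\ref{l:dich}, $q$ never increases. We first show that, at any
stage,
\begin{equation}\label{e:allornothing}
 q(J\cup\{v\})=q(J)\quad\Longrightarrow\quad
 g(v\mid J)\in\{0,\deg\chi_v\}.
\end{equation}
Under this hypothesis $\cU_\ell(v\mid J)=f\cP_s$. This space contains
$\chi_v$, so $f$ divides $\chi_v$. It also contains a polynomial of
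degree $\ell-1$, so $\deg f+s=\ell$. The gain is therefore $\deg f$, and
\eqref{e:allornothing} follows from irreducibility.

Let $Y'$ be the set reached after Step~1. By \eqref{e:allornothing},
$c_i=\deg\chi_{v_i}$. Let $g_i\le c_i$ be the gain of $v_i$ when it is
examined in Step~3. Every addition in Step~1 lowers $q$, and so does
every addition in Step~3 with $g_i<c_i$. There are at most $q(Y)$ such
additions. The other additions number at most $\sum_i g_i/c_i$.

We bound this sum by the usual argument for the greedy algorithm on a
polymatroid. Let $J^*$ be optimal, and put $V_i=\{v_1,\dots,v_i\}$ and
\[
 G_i=r_\ell(Y'\cup V_i)-r_\ell(Y'),\qquad
 G_i^*=r_\ell\bigl(Y'\cup(J^*\cap V_i)\bigr)-r_\ell(Y').
\]
Then $g_i=G_i-G_{i-1}$ and $G_i\ge G_i^*$. Unlisted vertices have zero
gain over $Y'$, so $G_m=G_m^*=d-r_\ell(Y')$. The number
$g_i^*=G_i^*-G_{i-1}^*$ is at most $c_i$, and is zero if
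$v_i\notin J^*$. Summation by parts gives
\[
 \sum_{i=1}^m\frac{g_i-g_i^*}{c_i}
 =\sum_{i=1}^{m-1}(G_i-G_i^*)\Bigl(\frac1{c_i}-\frac1{c_{i+1}}\Bigr)\le0.
\]
Hence $\sum_i g_i/c_i\le\sum_i g_i^*/c_i\le|J^*|$.
\end{proof}

\subsection{Self-damped systems without placement constraints}

In this case a seed can be read off from the graph. We need the unit
weight case of the balanced crown decomposition.

\begin{theorem}[{\cite[Definition~6 and Theorem~7]{CFINZ21}}]\label{t:crown}
Let every component of an undirected graph $G$ have at least $\lambda$
vertices. One can find in polynomial time a partition of its vertices
into $C$, $H$ and $B$, a partition of $B$ into connected parts, and an
assignment of each component of $G[C]$ to an adjacent vertex of $H$,
such that:
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item no edge joins $C$ to $B$, and each component of $G[C]$ has fewer
than $\lambda$ vertices;
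\item each $h\in H$, together with the components assigned to it, has at
least $\lambda$ vertices;
\item each part of $B$ has between $\lambda$ and $3\lambda-3$ vertices.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:four}
For bidirectional self-damped systems, with $\ell$ part of the input, a
randomized algorithm finds a feasible solution of $(\mathrm P_1')$ of
size at most $\OPT+3d/\ell\le4\cdot\OPT$.
\end{theorem}

\begin{proof}
Put $\lambda=\lfloor\ell/3\rfloor+1$. Apply Theorem~\ref{t:crown} to the
components of $G(A)$ with at least $\lambda$ vertices, and add the
smaller components to $C$. Let $Y$ consist of $H$ and one vertex from
each part of $B$.

Let $x\in\cN_\ell(Y)$. The coordinates in $H$ vanish for $t<\ell$.
During this time the coordinates in $B$ evolve under $A_B$, and those in
a component $D$ of $C$ evolve under $A_D$. The parts of $B$ have at most
$3\lambda-3\le\ell$ vertices, so Lemma~\ref{l:tree} applied to $A_B$
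shows that the coordinates in $B$ vanish. We may thus take $\chi_v=1$ on
$H\cup B$. For $v\in D$ take $\chi_v=\det(zI-A_D)$. It has degree less
than $\ell$, and is irreducible by Lemma~\ref{l:irr} because
$\det A_D\ne0$. By the Cayley--Hamilton theorem, $Y$ is a seed.

The vertices of $Y$ lie in disjoint connected sets of size at least
$\lambda$, so $r_\lambda(Y)=\lambda|Y|$ by Lemma~\ref{l:tree}.
Inequality \eqref{e:volume} yields $|Y|+2q(Y)\le3d/\ell$. Now apply
Lemma~\ref{l:complete} and \eqref{e:lb}.
\end{proof}

\subsection{Arbitrary self-loops and placement constraints}

We now let $A$ be any bidirectional pattern and $F$ any feasible set.
The vertices of a separator need not admit sensors, and a connected set
need not be observable from one of its vertices. We therefore construct
the seed algebraically, as a union $Y_1\cup Y_2\cup Y_3\cup Y_4$. Write
$Q(z)=zI-A$, with rows $Q_i$, and put $n=\lfloor\ell/4\rfloor$.

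Let $Y_1\subseteq F$ be maximal subject to $r_{n+1}(Y_1)=(n+1)|Y_1|$,
and write $q_1=q(Y_1)$. By \eqref{e:volume},
\begin{equation}\label{e:Y1}
 |Y_1|+3q_1\le4d/\ell.
\end{equation}
For each $v\in F\setminus Y_1$, maximality gives a dependency
$\sum_{t\le n}\omega_tA^t=0$, with row vectors $\omega_t$ supported on
$Y_1\cup\{v\}$, that involves $v$. Put $w^v(z)=\sum_t\omega_tz^t$. Since
$w^v(z)=\sum_t\omega_t(z^tI-A^t)$, we have
\begin{equation}\label{e:rel}
 p^v(z)Q(z)=w^v(z)
\end{equation}
for a polynomial row vector $p^v$ of degree at most $n-1$. Let
$u_v\ne0$ be the $v$th entry of $w^v$. For $v\in Y_1$ put $u_v=1$. For
all $v\in F$ and $x\in\cN_\ell(Y_1)$,
\begin{equation}\label{e:rec}
 u_v(\sigma)x_v(t)=0\qquad(0\le t<\ell-n).
\end{equation}

For $X\subseteq F\setminus Y_1$ define
\[
 R_X=\bigcup_{v\in X}\supp p^v,\qquad S_X=\bigcup_{v\in X}\supp w^v
 \subseteq Y_1\cup X.
\]
Let $\overline R_X$ consist of $R_X$ and its neighbours. By
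\eqref{e:rel}, $X\subseteq S_X\subseteq\overline R_X$. Let $M_X(z)$ be
the matrix with rows $Q_i$ ($i\in R_X$) and $e_s$ ($s\in S_X$),
restricted to the columns in $\overline R_X$. These rows vanish in all
other columns. For $X=F\setminus Y_1$ we write simply $R$ and
$\overline R$, and put $H=\overline R\setminus R$.

\begin{lemma}\label{l:zeros}
For each $X$ and each nonzero $\lambda$ in the algebraic closure of
$\K$, the matrix $M_X(\lambda)$ has full column rank. Moreover,
$|H|\le|Y_1|$.
\end{lemma}

\begin{proof}
For a set $T$ of columns, let $\rho(T)$ be the set of rows of $M_X(z)$
with a nonzero entry in $T$. We first claim that
\begin{equation}\label{e:hall}
 |\rho(T)|>|T|\qquad\text{whenever }T\ne\emptyset.
\end{equation}
Take a minimal counterexample $T$. No column is zero, so minimality
gives $|\rho(T)|=|T|$. By Hall's theorem, the square submatrix on
$\rho(T)\times T$ has a nonzero term in its determinant expansion.

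Different terms cannot cancel. The rows $e_s$ are matched in the same
way in all of them, and the rest of a term is determined by the
off-diagonal indeterminates that it uses. The submatrix is thus
nonsingular over $\K(z)$. It follows that every dependency among the
rows of $M_X(z)$ has zero coefficients on $\rho(T)$. But by
construction, each row has a nonzero coefficient in one of the
dependencies \eqref{e:rel}. This proves \eqref{e:hall}.

Suppose now that $M_X(\lambda)\xi=0$ with $\lambda\ne0$ and $\xi\ne0$.
Let $T$ be the support of $\xi$, and scale one entry of $\xi$ to $1$.
Since $T\cap S_X=\emptyset$, all rows in $\rho(T)$ are rows of $Q$. Each
gives an equation $\lambda\xi_i=\sum_ja_{ij}\xi_j$. This equation
contains a free parameter $a_{ij}$ with $j\in T$, since otherwise it
would read $\lambda\xi_i=0$ with $i\in T$. Solve for one such parameter
in each row of $\rho(T)$.

If $A$ has $b$ parameters, then $\K$ lies in the field generated by
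$\lambda$, the $|T|-1$ unnormalized entries of $\xi$, and the other
$b-|\rho(T)|$ parameters. By \eqref{e:hall} these are fewer than $b$
generators, whereas $\K$ has transcendence degree $b$. This
contradiction proves the first assertion.

For $X=F\setminus Y_1$, the matrix $M_X(z)$ therefore has rank
$|R|+|H|$ over $\K(z)$. By \eqref{e:rel}, its rows are spanned by the
$Q_i$ with $i\in R$ and the $e_y$ with $y\in Y_1$. Hence $|H|\le|Y_1|$.
\end{proof}

For $x\in\cN_\ell(Y_1)$ and $v\in F$, let $\tilde x_v$ be the infinite
sequence annihilated by $u_v$ that has the same first $\deg u_v$ terms
as $x_v$. By \eqref{e:rec},
\begin{equation}\label{e:agree}
 \tilde x_v(t)=x_v(t)\qquad(0\le t<\ell-n+\deg u_v).
\end{equation}
In particular $\tilde x_v=0$ for $v\in Y_1$, and this holds for all time,
whereas $x_v$ need only vanish for $t<\ell$. The next lemma shows that
these sequences still obey the system equations on $R$. It differentiates
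the identities \eqref{e:rel} with respect to the parameters.

\begin{lemma}\label{l:continue}
For every $x\in\cN_\ell(Y_1)$ there are sequences $\tilde x_j$,
$j\in\overline R$, which coincide with those just defined when $j\in F$,
such that
\[
 \tilde x_i(t+1)=\sum_ja_{ij}\tilde x_j(t)\qquad
 \text{for all }i\in R\text{ and }t\ge0.
\]
\end{lemma}

\begin{proof}
Call $\xi$ a \emph{continuation} of $x_j$ if, for some $c\le2n$, it is
annihilated by a nonzero polynomial of degree at most $c$ and agrees
with $x_j$ for $t<\ell-2n+c$.

Continuations are unique. Indeed, two of them, with parameters
$c'\le c$, agree in their first $\ell-2n+c'\ge c+c'$ terms, because
$\ell\ge4n$. Their difference is annihilated by a nonzero polynomial of
degree at most $c+c'$, and so is zero. By \eqref{e:agree}, $\tilde x_v$
is the continuation of $x_v$ for $v\in F$.

Fix $i\in R$, choose $v$ with $p_i^v\ne0$, and let
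$k=\deg p_i^v\le n-1$. For a free entry $a_{ij}$, apply
$\partial=\partial/\partial a_{ij}$ to the coefficients in
\eqref{e:rel}. This gives
\[
 (\partial p^v)Q-p_i^ve_j=\partial w^v.
\]
Substitute $\sigma$ for $z$ and apply both sides to the trajectory of
$x$. We have $Q(\sigma)x=0$. Also, $\partial w^v$ has degree at most $n$
and is supported on $Y_1\cup\{v\}$. Using \eqref{e:agree} and
$\deg\partial u_v\le\deg u_v$, we obtain
\[
 p_i^v(\sigma)x_j(t)=-(\partial u_v)(\sigma)\tilde x_v(t)
 \qquad(0\le t<\ell-n).
\]
Let $\xi_j$ solve this recurrence for all $t\ge0$, with the same first
$k$ terms as $x_j$. It agrees with $x_j$ for $t<\ell-n+k$, and it is
annihilated by $u_vp_i^v$. So it is a continuation of $x_j$, with
$c=n+k$.

Finally define $\xi(0)=x_i(0)$ and $\xi(t+1)=\sum_ja_{ij}\xi_j(t)$. This
sequence agrees with $x_i$ for $t<\ell-n+k+1$, and is annihilated by
$zu_vp_i^v$. So it is a continuation of $x_i$, with $c=n+k+1\le2n$.

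Every $x_j$ with $j\in\overline R$ therefore has a continuation, which
we call $\tilde x_j$. By uniqueness, these satisfy the equation of every
row $i\in R$.
\end{proof}

Write $u_v=z^{a_v}u_v'$ with $u_v'(0)\ne0$. There is a unique
decomposition $\tilde x_v=h_v+m_v$ in which $z^{a_v}$ annihilates $h_v$
and $u_v'$ annihilates $m_v$. Thus
\begin{equation}\label{e:three}
 x_v(t)=h_v(t)+m_v(t)+\epsilon_v(t)\qquad(0\le t<\ell),
\end{equation}
where $\epsilon_v=x_v-\tilde x_v$. The term $h_v$ is an initial
transient, and $\epsilon_v$ is an error at the end of the observation
window. All three terms are linear functions of
$x_v(0),\dots,x_v(\ell-1)$. A few sensors remove the first and the last
for all $v$ simultaneously.

\begin{lemma}\label{l:ends}
One can compute sets $Y_3,Y_4\subseteq F$ with $|Y_3|\le q_1+\kappa$ and
$|Y_4|\le q_1$ such that, for all $x\in\cN_\ell(Y_1\cup Y_3\cup Y_4)$
and $v\in F$, we have $x_v(t)=m_v(t)$ for $t<\ell$.
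\end{lemma}

\begin{proof}
Put $\cN=\cN_\ell(Y_1)$. Regard $h$ and $\epsilon$ as linear maps
$\cN\to(\K^\ell)^F$, by taking the first $\ell$ terms of each sequence.
Let $T_-$ and $T_+$ act on each block by
\[
 T_-(\xi_0,\dots,\xi_{\ell-1})=(\xi_1,\dots,\xi_{\ell-1},0),\qquad
 T_+(\xi_0,\dots,\xi_{\ell-1})=(0,\xi_0,\dots,\xi_{\ell-2}).
\]
If $x\in\cN_{\ell+1}(Y_1)$, then $Ax\in\cN$. By \eqref{e:agree}, the
sequences associated with $Ax$ are the $\sigma\tilde x_v$, and
$\epsilon_v(0)=0$. Hence
\[
 h(Ax)=T_-h(x),\qquad \epsilon(x)=T_+\epsilon(Ax).
\]
The subspace $\cN_{\ell+1}(Y_1)$ has codimension $q_1$ in $\cN$, and its
image under $A$ has codimension at most $q_1+\kappa$. So, for both
triples
\[
 (\varphi,T,c)=(h,T_-,q_1+\kappa)\quad\text{and}\quad
 (\varphi,T,c)=(\epsilon,T_+,q_1),
\]
the map $\varphi$ sends a subspace of codimension at most $c$ into
$T\varphi(\cN)$.

Let $E=\sum_{j\ge0}T^j\varphi(\cN)$. Since $E=\varphi(\cN)+TE$, we have
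$\dim(E\cap\ker T)=\dim E/TE\le c$. Gaussian elimination gives a set
$Z\subseteq F$ of at most $c$ blocks such that projection onto them is
injective on $E\cap\ker T$. The members of $E$ that vanish on $Z$ form a
$T$-invariant subspace that meets $\ker T$ trivially. As $T$ is
nilpotent, this subspace is zero.

If $x\in\cN_\ell(Y_1\cup Z)$, then $\varphi(x)$ vanishes on $Z$, and
therefore $\varphi(x)=0$. Let $Y_3$ and $Y_4$ be the sets $Z$ obtained
for the two triples, and use \eqref{e:three}.
\end{proof}

\begin{algo}[Constrained placement]\label{a:main}
The input is a bidirectional pattern $A$, a bound $\ell$ and a feasible
set $F$.
\begin{enumerate}[leftmargin=*]
\item Compute $Y_1$, the identities \eqref{e:rel} and the set $H$.
\item For each $i\in H$, choose one $v\in F\setminus Y_1$ such that
$\supp p^v$ contains a neighbour of $i$. Let $Y_2$ be the set of chosen
vertices.
\item Compute $Y_3$ and $Y_4$ as in Lemma~\ref{l:ends}.
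\item Run Algorithm~\ref{a:complete} on $Y=Y_1\cup Y_2\cup Y_3\cup Y_4$.
\end{enumerate}
\end{algo}

Each step consists of polynomially many linear algebra computations of
polynomial size over $\K$. By \S\ref{s:prelim}, the algorithm runs in
randomized polynomial time.

\begin{theorem}\label{t:ten}
For every bidirectional pattern $A$, every $3\le\ell\le d$ and every
feasible $F$, Algorithm~\ref{a:main} returns a feasible solution of
\eqref{P} with
\[
 |J|\le\OPT+(d-\rank A)+8d/\ell\le10\cdot\OPT.
\]
\end{theorem}

\begin{proof}
We show that $Y$ is a seed. Let $x\in\cN_\ell(Y)$, and take the
sequences of Lemma~\ref{l:continue}. They vanish on
$S_{Y_2}\subseteq Y_1\cup Y_2$, so their restriction to
$\overline R_{Y_2}$ satisfies $M_{Y_2}(\sigma)\tilde x=0$. By Cramer's
rule, each maximal minor of $M_{Y_2}(z)$ annihilates this restriction.
By Lemma~\ref{l:zeros}, the greatest common divisor of these minors is a
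power of $z$. Step~2 ensures that $H\subseteq\overline R_{Y_2}$. Hence
$\tilde x_i$ is eventually zero for every $i\in H$.

Every $v\in F$ lies in $Y_1\cup H\cup R$. If $v\in Y_1\cup H$, then
$m_v=0$ and we take $\chi_v=1$. Otherwise, let $D$ be the component
containing $v$ of the subgraph induced by $R$. All neighbours of $D$ lie
in $D\cup H$, so Lemma~\ref{l:continue} gives
$\tilde x_D(t+1)=A_D\tilde x_D(t)$ for all large $t$. By
Lemma~\ref{l:irr}, some $z^a\chi_D$ annihilates $\tilde x_v$. Therefore
$m_v$ is annihilated by
\[
 \chi_v=\gcd(\chi_D,u_v').
\]
This polynomial does not depend on $x$, has degree at most $n<\ell$, and
is $1$ or irreducible. By Lemma~\ref{l:ends}, $x_v$ agrees with $m_v$
for $t<\ell$. So $Y$ is a seed.

It remains to count. Lemma~\ref{l:zeros} gives $|Y_2|\le|H|\le|Y_1|$.
For every $v\in F$ we have $0\ne u_v\in\cU_\ell(v\mid Y_1)$, so repeated
use of Lemma~\ref{l:dich} gives $q(Y)\le q_1$. By
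Lemmas~\ref{l:complete} and~\ref{l:ends} and by \eqref{e:Y1},
\[
 |J|\le2|Y_1|+3q_1+\kappa+\OPT\le8d/\ell+\kappa+\OPT.
\]
The last assertion follows from \eqref{e:lb}.
\end{proof}

\begin{remark}
The constants $4$ and $10$ are smaller than the greedy bound
$\sum_{i\le\ell}1/i$ only when $\ell$ is large enough; for the constant
$4$, this means $\ell\ge31$. One can always run both methods and keep
the smaller set. The additive bounds give more when $\OPT$ is large. For
example, the ratio in Theorem~\ref{t:ten} tends to $1$ for generically
nonsingular systems with $\ell\cdot\OPT/d\to\infty$.
\end{remark}

\subsection{Illustrative example}

Consider a bidirectional self-damped star with $m\ge\ell$ leaves, and
let $F=V$. The centre alone is a seed, with $\chi_v=z-a_{vv}$ at each
leaf $v$. It has rank $\ell$, and each leaf has gain at most one over
it. Algorithm~\ref{a:complete} adds $m+1-\ell$ leaves, for a total of
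$m+2-\ell$ sensors. This is optimal, since after any first sensor each
further sensor raises the rank by at most one. For $m$ much larger than
$\ell$, the optimum is close to $d$. The bound $d/\ell$ alone is thus
far too weak to certify a constant ratio, and the comparison with an
optimal solution in Lemma~\ref{l:complete} is needed.

\section{Concluding remarks}\label{s:end}

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio that a
randomized polynomial time algorithm can achieve for a fixed bound
$\ell$ behaves as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For general systems it is $(1+o(1))\ln\ell$ as $\ell\to\infty$,
with or without placement constraints.
\item For bidirectional systems it lies between $1+\varepsilon$ and $10$
for all $\ell\ge3$.
\item For bidirectional self-damped systems without placement
constraints it lies between $1+\varepsilon$ and $4$ for all $\ell\ge3$.
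\end{itemize}
Transposing $A$ gives the same results for dedicated actuators and the
structural controllability index.

We have not determined the best constants in the bidirectional case, nor
removed the randomness from the rank computations. The case of symmetric
weights, $a_{ij}=a_{ji}$, is not covered, since
Lemmas~\ref{l:zeros} and~\ref{l:continue} vary the two entries
independently.

\end{document}
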